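# The Value of Forgetting: Exact Quantum Information Rates for Inner Product and Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurière and Touchette split the quantum information cost (QIC) of a protocol with classical inputs into what the players learn (CIC) and what they forget (CRIC). They showed that the quantum speed-up for Disjointness requires forgetting. They also showed that for Inner Product and random Boolean functions at zero error, simply sending an input is asymptotically optimal. We ask how much such a typical function can gain from each forgotten bit.

We answer this exactly to first order in the input length $n$, for entanglement-assisted protocols with any number of rounds. The answer is a semidefinite program whose size does not depend on $n$. It applies to every spectrally quasirandom function with a fixed output alphabet, at every fixed average error $\varepsilon$, when the inputs are uniform on each level set and the output distribution converges to one of full support. For Inner Product on uniform inputs and $\varepsilon\le1/2$, forgetting $bn$ bits saves $2\sqrt{2\varepsilon b}\,n$ bits, until the cost reaches its minimum $(1-2\sqrt{\varepsilon(1-\varepsilon)})n$. A random Boolean function of fixed density $w$ costs $2\sqrt{w(1-w)}\,n$ at zero error, against $n$ without forgetting. The lower bound rests on a weighted counterpart of the Information Flow Lemma.

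We also prove two results without any quasirandomness assumption. For every Boolean function, zero-error CIC is half of zero-error QIC, up to $3/2$ bits. For every function, QIC is continuous at zero error, which answers a question of Laurière and Touchette.

## 1 Introduction

**Background.** Quantum information cost was introduced in Ref. [Tou15], where it is shown to characterize amortized quantum communication. For classical inputs, Laurière and Touchette [LT17] proved that $\mathrm{QIC}=\mathrm{CIC}+\mathrm{CRIC}$. The first term, defined in Ref. [KLLGR15], counts what the receiver of each message learns about the sender's input. The second counts what the sender forgets about the receiver's input.

Ref. [LT17] exhibits two behaviours. For Disjointness, protocols that do not forget lose the whole quantum speed-up. For Inner Product and for a uniformly random Boolean function, zero-error QIC on uniform inputs is $n-o(n)$, so forgetting gains nothing to first order. This might suggest that forgetting only helps with structured problems. *Is forgetting useful for a typical function, and how much does each forgotten bit save?*

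The earlier bounds that we know of do not decide this. The argument of Ref. [LT17], which builds on Refs [CvDNT99, MW07], needs zero error, and continuity of QIC at zero error is left open there. The discrepancy bound of Ref. [BGKMT15] tolerates a small error but holds up to constant factors. The recent variational method of Yao and Zhou [YZ26] gives the optimal order of bounded-round QIC for AND. The entanglement-assisted communication complexity of a single instance of Inner Product is $n/2+O(1)$ qubits at every fixed error below $1/2$ [NS02], so it shows no first-order dependence on the error.

**Our contributions.** We consider functions with values in a fixed set $Z$ whose centered level-set matrices have norm at most $2^{n/2+o(n)}$, and call them *quasirandom*. Inner Product and random functions of any fixed bias are examples. Inputs are uniform on each level set, and the distribution of the function value tends to some $\pi$ of full support (see Definition 4 and Theorem 5).

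**Main Result 1.** *In this setting, among protocols with fixed average error $\varepsilon$ that forget at most $bn+o(n)$ bits, the least QIC is $\mathsf R(\pi,\varepsilon,b)\,n+o(n)$. Here $\mathsf R$ is the value of an explicit semidefinite program over $|Z|\times|Z|$ matrices.*

For Inner Product and for a uniformly random Boolean function, on uniform inputs and with $\varepsilon\le1/2$, we get
$$\mathsf R=1-2\varepsilon-2\sqrt{2\varepsilon b}\qquad\text{for }0\le b\le\tfrac12-\sqrt{\varepsilon(1-\varepsilon)},$$
and further forgetting does not help. In general, suppose that no constant answer meets the error bound. Then forgetting strictly lowers the rate, except when $\varepsilon=0$ and no value has probability above $1/2$ (Corollaries 12 and 13). Inner Product and the random functions of Ref. [LT17] fall in this exceptional case.

Our protocols are inspired by query algorithms. The curve $\frac12-\sqrt{\varepsilon(1-\varepsilon)}$ appears in van Dam's oracle interrogation [vD98]. We steer Gram matrices as in Ref. [BSS03], and keep a small reserve in the manner of the catalysts of Belovs and Yolcu [BY23]. The main work is to show that no other use of interaction does better. Even at zero error this needs a new tool. For a Boolean function of density $w$, the entropy bound of Ref. [LT17] is at most $4w(1-w)n+1$, since their phase-encoded state has overlap $|1-2w|$ with a product state. The true rate for a random function of that density is $2\sqrt{w(1-w)}$.

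We then turn to arbitrary functions. Ref. [LT17] shows that $\mathrm{CIC}\le\mathrm{QIC}\le2\,\mathrm{CIC}$. For Boolean functions at zero error, the second inequality is always nearly tight (Theorem 14).

**Main Result 2.** *Any zero-error protocol for a Boolean function can be made to forget everything except the answer, at an additional QIC of at most $2$ bits. Hence $0\le\mathrm{CIC}(f,\mu,0)-\frac12\mathrm{QIC}(f,\mu,0)\le\frac32$ for every Boolean $f$ and every $\mu$.*

Finally, forgetting makes it cheap to test exactly for a rare event. Applied to the event that a protocol has erred, this settles the question that closes Ref. [LT17] (Theorem 15).

**Main Result 3.** *For every $f$ from $n+n$ bits to $Z$, every $\mu$ and every $0<\varepsilon\le1/4$,*
$$\mathrm{QIC}(f,\mu,0)\le\mathrm{QIC}(f,\mu,\varepsilon)+O\big(\sqrt\varepsilon\,(n+\log(|Z|/\varepsilon))\big).$$

Inner Product shows that the term $\sqrt\varepsilon\,n$ is necessary. For the classical analogue, see Refs [BGPW13, DFHL16].

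**Outline of the paper.** Section 2 fixes the model and the tools we cite. Section 3 proves the weighted flow lemma. Section 4 establishes the trade-off, and Section 5 evaluates it. Section 6, which is independent of Sections 3–5, treats arbitrary functions.

## 2 Preliminaries: Protocols and Information Costs

**Communication model.** We use the model of Ref. [LT17]. Alice and Bob receive $x,y\in\{0,1\}^n$ with distribution $\mu$, share a pure state $\phi$, apply local isometries, and exchange finitely many quantum messages. All registers have finite dimension. Protocols are *safe*: the input registers $X,Y$ serve only as controls. This loses nothing for QIC [LT17, Section 4]. Bob obtains the output by measuring an output register, and the error is averaged over $\mu$. Logarithms are in base $2$.

We write $A$ and $B$ for all the registers that Alice and Bob hold, *including* $X$ and $Y$. The initial state is
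$$\Psi^{\rm in}=\sum_{x,y}\sqrt{\mu(x,y)}\,|xy\rangle^{R_XR_Y}|xy\rangle^{XY}\otimes\phi,$$
and $\Psi$ denotes the final state. The reference $R_XR_Y$ is never touched.

**Information costs.** A message $C$ in transit from Alice to Bob contributes
$$I(C;R_XR_Y|B)\ \text{ to QIC},\qquad I(C;X|B)\ \text{ to CIC},\qquad I(C;Y|A)\ \text{ to CRIC}.$$
Bob's messages are treated symmetrically. The QIC term equals $I(C;R_XR_Y|A)$, is at most $2H(C)$, and is the sum of the other two terms. We write $\mathrm{QIC}_{A\to B}$ for the contribution of Alice's messages.

In the final state, let $\mathrm{HIC}_{A\to B}=I(X;B|Y)$ and $\mathrm{HIC}_{B\to A}=I(Y;A|X)$, and let HIC be their sum. By [LT17, Section 5],
$$\mathrm{QIC}=\mathrm{CIC}+\mathrm{CRIC},\qquad\mathrm{HIC}=\mathrm{CIC}-\mathrm{CRIC}.\tag{2.1}$$
The quantities $\mathrm{QIC}(f,\mu,\varepsilon)$ and $\mathrm{CIC}(f,\mu,\varepsilon)$ are infima over protocols computing $f$ with error at most $\varepsilon$.

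**Tools.** We write $M=M_+-M_-$ for the decomposition of a Hermitian matrix into positive and negative parts. We use four known results.

**(T1) State redistribution** [DY08, YD09]. Let $\psi^{ACBR}$ be pure and let $\eta>0$. Given $N$ copies, Alice can transfer $C^N$ to Bob using additional pure entanglement, local isometries, and one message of at most $N(\frac12I(C;R|B)+\eta)$ qubits. As $N\to\infty$, the result is at distance $o(1)$ from $\psi^{\otimes N}\otimes\chi_N$, where $\chi_N$ is a pure state on other registers of the players. This purified form follows from the usual one by Uhlmann's theorem.

**(T2) Guessing duality** [KRS09]. For operators $\rho_x\succeq0$, the maximum of $\sum_x\mathrm{Tr}(E_x\rho_x)$ over POVMs $(E_x)$ equals $\min\{\mathrm{Tr}\,\sigma:\sigma\succeq\rho_x\text{ for all }x\}$.

**(T3) Frenkel's formula** ([Fre23], in the form of [HT24, Corollary 2.3]). For states $\rho,\sigma$,
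$$D(\rho\|\sigma)\ln2=\int_1^\infty\Big(\gamma^{-1}\mathrm{Tr}(\rho-\gamma\sigma)_++\gamma^{-2}\mathrm{Tr}(\sigma-\gamma\rho)_+\Big)d\gamma.$$
In particular, $D(\rho\|\sigma)\le\log e+\int_0^\infty\mathrm{Tr}(\rho-2^t\sigma)_+\,dt$.

**(T4) Minimax** [Sio58]. For a continuous convex–concave function on a product of two convex sets, one of them compact, the infimum and supremum can be exchanged.

## 3 A Weighted Information Flow Lemma

The Information Flow Lemma of Ref. [LT17] bounds by QIC the growth of what Bob knows about $x$ when he runs his input in superposition. We need such a bound after the inputs have been reweighted by an operator $W$, while the cost is still measured on the original distribution. We obtain it by compressing many copies of the protocol, a strategy also used in Ref. [BGKMT15].

A *guessing operator* is an operator $E=\sum_x|x\rangle\langle x|^{R_X}\otimes E_x$, where $(E_x)$ is a POVM on $R_YB$. For any vector $\Phi$ on $R_XR_YAB$, put $\Phi_x=\langle x|^{R_X}\Phi$ and
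$$\mathcal N_B(\Phi)=2^n\max_E\langle\Phi|E|\Phi\rangle=2^n\min\{\mathrm{Tr}\,\sigma:\ \sigma\succeq\mathrm{Tr}_A|\Phi_x\rangle\langle\Phi_x|\text{ for all }x\}.\tag{3.1}$$
The equality is (T2). Define $\mathcal N_A$ symmetrically. For $N$ instances, the whole tuple of inputs is guessed and the prefactor is $2^{nN}$.

**Lemma 1.** *The map $\sqrt{\mathcal N_B}$ is a norm, $\mathcal N_B(\Phi)\le2^n\|\Phi\|^2$, and $\mathcal N_B$ is submultiplicative over instances. It does not increase under an isometry on $A$, a contraction on $B$, the addition of a shared pure state, or a message from Bob. A message of $c$ qubits from Alice multiplies it by at most $4^c$.*

**Proof.** The first two claims follow from the maximum in (3.1). For the others, we exhibit a feasible $\sigma$ in the minimum. For several instances, take the tensor product. An isometry on $A$ changes nothing. For the next three operations, apply the contraction to $\sigma$, tensor it with Bob's share, or trace out the message. For a message $C$ from Alice, use $\rho^{R_YBC}\preceq2^c\rho^{R_YB}\otimes I_C$ and take $2^c\sigma\otimes I_C$. ∎

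The last claim is the familiar superdense coding bound; compare Ref. [NS02].

Let $u$ be the initial state for *uniform* inputs, with the same shared state $\phi$. Then $\mathcal N_B(u)=\mathcal N_A(u)=1$. In the rest of this section, $W$ is a positive definite operator on $R_XR_Y$ with
$$\|Wu\|=1,\qquad\|W\|,\|W^{-1}\|\le\kappa,$$
so that $\kappa\ge1$, and we set $s=1-|\langle Wu|\Psi^{\rm in}\rangle|^2$. For a guessing operator $E$ on the final registers, let $T(E)=2^nW^{-1}EW^{-1}$.

**Lemma 2 (Weighted Information Flow Lemma).** *For every protocol $\Pi$, every $\mu$ and every positive definite guessing operator $E$,*
$$\langle\Psi|\log T(E)|\Psi\rangle\le\mathrm{QIC}_{A\to B}(\Pi,\mu)+sn+2\log\kappa+1.$$

**Proof.** Write $\Psi^{\rm in}=\alpha e+\sqrt s\,e^\perp$, where $e=Wu$ and $e^\perp$ are orthonormal. Then $\mathcal N_B(W^{-1}e)=1$ and $\mathcal N_B(W^{-1}e^\perp)\le2^n\kappa^2$.

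Fix $\eta>0$. Expand $(\Psi^{\rm in})^{\otimes N}$, and let $\Xi_N$ be the sum of the terms with at most $(s+\eta)N$ factors $e^\perp$. By the law of large numbers, $\|\Xi_N-(\Psi^{\rm in})^{\otimes N}\|\to0$. The absolute values of the coefficients sum to at most $2^{N/2}$, so Lemma 1 gives
$$\mathcal N_B\big((W^{-1})^{\otimes N}\Xi_N\big)\le2^N(2^n\kappa^2)^{(s+\eta)N}.$$

Now run $N$ copies of $\Pi$, and replace each of Alice's finitely many messages by the procedure of (T1). This defines an isometry $V_N$ during which Alice sends at most $N(\frac12\mathrm{QIC}_{A\to B}+\eta)$ qubits. By the triangle inequality, $\Xi'_N=V_N\Xi_N$ is at distance $o(1)$ from $\Psi^{\otimes N}\otimes\chi_N$ for some pure state $\chi_N$. Since $V_N$ does not act on the reference, it commutes with $(W^{-1})^{\otimes N}$. Hence, by Lemma 1,
$$\langle\Xi'_N|T(E)^{\otimes N}|\Xi'_N\rangle\le\mathcal N_B\big((W^{-1})^{\otimes N}\Xi'_N\big)\le2^{N(\mathrm{QIC}_{A\to B}+2\eta+1)}(2^n\kappa^2)^{(s+\eta)N}.$$

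Let $t=\langle\Psi|\log T(E)|\Psi\rangle$. By the law of large numbers, $\Psi^{\otimes N}$ has weight $1-o(1)$ on the eigenvalues of $T(E)^{\otimes N}$ above $2^{N(t-\eta)}$. The same then holds for $\Xi'_N$, so the left-hand side is at least $(1-o(1))2^{N(t-\eta)}$. Let $N\to\infty$ and then $\eta\to0$. ∎

We use Lemma 2 through the next statement, which approximates $\Psi$ at each scale $\ell$ by a vector in which Bob knows at most $\ell$ bits after reweighting. Summing quadratic minimization problems over scales is in the spirit of Kosaki's formula [Kos86]; a related resolvent representation underlies Ref. [YZ26].

**Lemma 3.** *There are vectors $\Phi_1,\dots,\Phi_n$ with $\|\Psi-\Phi_\ell\|\le1$, $\mathcal N_B(W^{-1}\Phi_\ell)\le2^\ell$ and*
$$\sum_{\ell=1}^n\|\Psi-\Phi_\ell\|^2\le\mathrm{QIC}_{A\to B}(\Pi,\mu)+sn+\log(n+1)+O_\kappa(1).$$

**Proof.** Let $\Phi_\ell$ minimize $\|\Psi-\Phi\|^2+2^{-\ell}\mathcal N_B(W^{-1}\Phi)$, and let $a_\ell$ be the minimum. The choice $\Phi=0$ shows that $a_\ell\le1$, which gives the first two claims.

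By (T4) and completion of the square, there is a guessing operator $E^\ell$ such that
$$a_\ell=\max_E\min_\Phi\Big(\|\Psi-\Phi\|^2+2^{-\ell}\langle\Phi|T(E)|\Phi\rangle\Big)=\Big\langle\Psi\Big|\frac{T(E^\ell)}{T(E^\ell)+2^\ell}\Big|\Psi\Big\rangle.$$
Let $E^0=2^{-n}I$, let $\bar E$ be the average of $E^0,\dots,E^n$, and put $S=(n+1)T(\bar E)$. Then $S\succeq T(E^\ell)$ for every $\ell$, and in particular $S\succeq W^{-2}\succeq\kappa^{-2}I$.

The function $\lambda\mapsto\lambda/(\lambda+2^\ell)$ is operator monotone, and
$$\sum_{\ell\ge1}\frac{\lambda}{\lambda+2^\ell}\le\int_0^\infty\frac{\lambda\,dt}{\lambda+2^t}=\log(1+\lambda).$$
Therefore $\sum_\ell a_\ell\le\langle\Psi|\log(I+S)|\Psi\rangle\le\langle\Psi|\log S|\Psi\rangle+\log(1+\kappa^2)$. Lemma 2, applied to $\bar E$, concludes the proof. ∎

## 4 Quasirandom Functions: the Exact Trade-off

### 4.1 The Rate Function

Fix a finite set $Z$ with $|Z|\ge2$.

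**Definition 4.** Let $f_n:\{0,1\}^n\times\{0,1\}^n\to Z$, and let $q_n(z)$ be the fraction of inputs with value $z$. The family $(f_n)$ is *quasirandom* if, for each $z$, we have $\liminf q_n(z)>0$ and the matrix
$$M_z(x,y)=\mathbf 1[f_n(x,y)=z]-q_n(z)$$
has operator norm at most $2^{n/2+o(n)}$. Input distributions $\mu_n$ have *profile* $\pi$ if each $\mu_n$ is constant on every level set of $f_n$, the law $\pi_n$ of $f_n$ under $\mu_n$ tends to $\pi$, and $\pi$ has full support.

Centering at $q_n(z)$ instead of another constant at most doubles the norm. Thus Inner Product is quasirandom, since the $\pm1$ Hadamard matrix has norm $2^{n/2}$. Functions whose values are drawn independently from a fixed distribution $q$ of full support are almost surely quasirandom. Indeed, a $2^n\times2^n$ matrix with independent, bounded, centered entries has norm $O(2^{n/2})$ except with probability $2e^{-2^n}$ [Ver18, Theorem 4.4.5]. For these functions, uniform inputs have profile $q$.

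Let $\sqrt\pi$ be the unit vector with entries $\sqrt{\pi_z}$, and let $J=|\sqrt\pi\rangle\langle\sqrt\pi|$. Let $\mathcal G(\pi,\varepsilon)$ be the compact convex set of matrices $G=\sum_{j\in Z}G_j$, where the $G_j$ are real positive semidefinite $Z\times Z$ matrices satisfying
$$G(z,z)\le\pi_z\ \text{ for all }z,\qquad\sum_j\sum_{z\ne j}G_j(z,z)\le\varepsilon.$$
For $b\ge0$, define
$$\mathsf R(\pi,\varepsilon,b)=\min\big\{\|J-G\|_1:\ G\in\mathcal G(\pi,\varepsilon),\ \mathrm{Tr}(J-G)_-\le b\big\}.\tag{4.1}$$
The positive part of $J-G$ will measure learning, and its negative part will measure forgetting.

A pair $(r,b)$ is *achievable at error $\varepsilon$* if there are protocols $\Pi_n$ computing $f_n$ with error at most $\varepsilon$ such that
$$\limsup\mathrm{QIC}(\Pi_n,\mu_n)/n\le r,\qquad\limsup\mathrm{CRIC}(\Pi_n,\mu_n)/n\le b.$$
The number of rounds and the amount of entanglement may depend arbitrarily on $n$.

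**Theorem 5.** *Let $(f_n)$ be quasirandom, let $(\mu_n)$ have profile $\pi$, and fix $\varepsilon,b\ge0$. Then $(r,b)$ is achievable at error $\varepsilon$ if and only if $r\ge\mathsf R(\pi,\varepsilon,b)$. Moreover, $\mathrm{QIC}(f_n,\mu_n,\varepsilon)/n\to\mathsf R(\pi,\varepsilon,1)$.*

### 4.2 The Protocol

**Proposition 6.** *For every $G\in\mathcal G(\pi,\varepsilon)$ there are protocols with error at most $\varepsilon$ for which $\mathrm{CIC}/n\to\mathrm{Tr}(J-G)_+$ and $\mathrm{CRIC}/n\to\mathrm{Tr}(J-G)_-$.*

**Proof.** We use a register $L=L_0\oplus L_1\oplus L_2$, with summands of dimensions $|Z|,|Z|,1$, and two slots $S_1,S_2$. Each slot holds an $n$-bit string or a blank $\bot$. The pair $LS_1$ travels back and forth, and Alice keeps $S_2$. On an input with $f_n(x,y)=z$, the state will always have the form
$$\xi_z\otimes|\bot,\bot\rangle+\alpha_z\otimes|y,\bot\rangle+\zeta_z\otimes|\bot,y\rangle,\tag{4.2}$$
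where $\xi_z\in L_0$, $\alpha_z\in L_1$ and $\zeta_z\in L_2$ depend only on $z$.

Since Bob knows $y$, he can apply any fixed unitary to $\xi_z\oplus\alpha_z$. Alice can apply any unitary $U_z$ *depending on $z$* to $\alpha_z\oplus\zeta_z$. To do so, she applies $U_{f_n(x,y')}$ on each of the mutually orthogonal subspaces $(L_1\otimes|y',\bot\rangle)\oplus(L_2\otimes|\bot,y'\rangle)$.

*One step.* Suppose that all $\alpha_z$ vanish and that the $\xi_z$ have Gram matrix $\Gamma$. Let $0\preceq\Lambda\preceq\Gamma$ and $\Lambda'\succeq0$ be such that $\Gamma'=\Gamma-\Lambda+\Lambda'$ has diagonal entries at most $1$. Families of vectors with equal Gram matrices are related by a unitary, so the following step is possible.

1. Bob maps $\xi_z$ to $\xi'_z\oplus\alpha_z$, with Gram matrices $\Gamma-\Lambda$ and $\Lambda$, and sends $LS_1$.
2. Alice maps $\alpha_z\oplus\zeta_z$ to $\alpha'_z\oplus\zeta'_z$, where the $\alpha'_z$ have Gram matrix $\Lambda'$ and $\|\zeta'_z\|^2=1-\Gamma'(z,z)$. The norms agree. She returns $LS_1$.
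3. Bob maps the vectors $\xi'_z\oplus\alpha'_z$ into $L_0$, where they have Gram matrix $\Gamma'$.

*Cost of a step.* For fixed $y$, the state (4.2) depends on $x$ only through $z$. So the CIC and CRIC terms concerning $X$ are at most $\log|Z|$.

The terms concerning $Y$ are differences between values of $I(Y;A|X)$. Discarding $L$ changes this quantity by $O(1)$ and makes the slots classical. If Alice's slots are not all blank with probability $p$, then
$$I(Y;A|X)=p\,H(Y|X,\text{not all blank})+O(1)=pn+O(1).$$
The last equality holds because $\mu_n(x,y)=O(4^{-n})$, so the conditional entropy lies between $n-\log(1/p)-O(1)$ and $n$. Up to $O(1)$, the step therefore adds $n\sum_z\pi_n(z)\Lambda(z,z)$ to CIC and $n\sum_z\pi_n(z)\Lambda'(z,z)$ to CRIC.

*The sequence of steps.* For a matrix $M$, write $M^\circ(z,z')=M(z,z')/\sqrt{\pi_z\pi_{z'}}$. Bob starts with a fixed unit vector, so initially $\Gamma=J^\circ$. Put $\Delta_\pm=((J-G)_\pm)^\circ$ and fix $0<\eta<1$.

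First perform the step $(\Lambda,\Lambda')=(\eta J^\circ,\eta I)$. Then, for an integer $k>\|\Delta_+\|/\eta$, perform $k$ times the step $\frac{1-\eta}k(\Delta_+,\Delta_-)$. The successive Gram matrices are
$$(1-\eta)\Big(\big(1-\tfrac ik\big)J^\circ+\tfrac ikG^\circ\Big)+\eta I,\qquad0\le i\le k.$$
They dominate $\eta I\succeq\Delta_+/k$ and have diagonal at most $1$, so every step is allowed.

*The output.* The last Gram matrix is $\sum_j\big((1-\eta)G_j^\circ+\eta|j\rangle\langle j|\big)$. Bob splits the $\xi_z$ isometrically into orthogonal parts with these Gram matrices, and outputs the label $j$ of the part. To handle the remaining branch, Alice sends $f_n(x,y')$ if $S_2$ holds $y'$, and a blank otherwise. This costs $O(1)$, and Bob outputs her value if there is one.

The error is at most $(1-\eta)\varepsilon\max_z\pi_n(z)/\pi_z$, which is at most $\varepsilon$ for large $n$. The two rates tend to $\eta+(1-\eta)\mathrm{Tr}(J-G)_\pm$. Finally, let $\eta$ tend to $0$ sufficiently slowly with $n$. ∎

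### 4.3 Three Lemmas for the Lower Bound

We must recover a matrix $G$ from an arbitrary protocol. The first lemma locates the part of the final state in which Bob *still knows* many bits of $x$. We write $O_j$ for the projector onto Bob's output $j$.

**Lemma 7.** *In the setting of Lemma 3, suppose that $W$ is diagonal in the basis $|xy\rangle$ and that Alice ends with a copy of the output. Then there are projectors $P_\ell=\sum_{x,y}|xy\rangle\langle xy|^{R_XR_Y}\otimes P^B_{\ell,xy}$, commuting with every $O_j$, such that*
$$\|P_\ell\Phi_\ell\|\le\frac\kappa{n+1},\qquad\sum_{\ell=1}^n\|P_\ell\Psi\|^2\ge\mathrm{HIC}_{A\to B}-O(\log(n+1)).$$

**Proof.** Let $\rho$ be the state of $R_XR_YB$ in $\Psi$, with $R_XR_Y$ dephased. It commutes with the $O_j$, because Alice's copy of the output is traced out. Let $\omega_0$ be its marginal on $R_YB$.

For $\ell\ge1$, choose $\sigma_\ell$ feasible in (3.1) for $W^{-1}\Phi_\ell$, with trace exactly $2^{\ell-n}$. Let $\omega_\ell$ be the state $2^{n-\ell}\sigma_\ell$ with $R_Y$ and the output register dephased. Set
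$$\tau=2^{-n}I_{R_X}\otimes\frac1{n+1}\sum_{\ell=0}^n\omega_\ell.$$
Then $\rho\preceq I\otimes\omega_0\preceq(n+1)2^n\tau$, and
$$\mathrm{HIC}_{A\to B}\le n-H(R_X|R_YB)_\rho=D(\rho\|2^{-n}I\otimes\omega_0)\le D(\rho\|\tau).$$

Put $k=3\log(n+1)$, and let $P_\ell$ project onto the positive eigenspace of $\rho-2^{\ell+k}\tau$. Both $\rho$ and $\tau$ are block diagonal in $x,y,j$, so $P_\ell$ has the required form. The function $t\mapsto\mathrm{Tr}(\rho-2^t\tau)_+$ is nonincreasing, is at most $1$, and vanishes for $t\ge n+\log(n+1)$. By (T3),
$$D(\rho\|\tau)\le\log e+k+1+\sum_{\ell=1}^n\mathrm{Tr}(P_\ell\rho).$$
Since $\mathrm{Tr}(P_\ell\rho)=\|P_\ell\Psi\|^2$, this proves the second claim.

Also, $\mathrm{Tr}(P_\ell\tau)\le2^{-\ell-k}$ and $P_\ell$ commutes with $W$. Hence
$$\|P_\ell\Phi_\ell\|^2\le\kappa^2\,\mathrm{Tr}\big(P_\ell(I\otimes\sigma_\ell)\big)\le\kappa^2(n+1)2^\ell\,\mathrm{Tr}(P_\ell\tau)\le\frac{\kappa^2}{(n+1)^2}.\qquad∎$$

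The second lemma is a discrepancy bound between two different vectors, one in which Bob knows little and one in which Alice knows little.

**Lemma 8.** *Let $M$ be a $2^n\times2^n$ matrix and let $\widehat M=\sum_{x,y}M(x,y)|xy\rangle\langle xy|^{R_XR_Y}$. For all vectors $\Phi,\Phi'$,*
$$|\langle\Phi'|\widehat M|\Phi\rangle|\le2^{-n}\|M\|\sqrt{\mathcal N_B(\Phi)\,\mathcal N_A(\Phi')}.$$

**Proof.** View each vector as a matrix with rows indexed by $R_XA$ and columns by $R_YB$. Call the blocks $\Phi_{xy}$ and $\Phi'_{xy}$. Let $\iota_x:A\to R_XA$ and $\iota'_y:B\to R_YB$ be the block inclusions.

By (3.1) and transposition, there is $\sigma$ of trace $2^{-n}\mathcal N_B(\Phi)$ with $\Phi_x^\dagger\Phi_x\preceq\sigma$ for every block row $\Phi_x$. Thus $\Phi_{xy}=K_x\sigma^{1/2}\iota'_y$ for some contractions $K_x$. In the same way, $\Phi'_{xy}=\iota_x^\dagger\tau^{1/2}K'_y$ for contractions $K'_y$, with $\mathrm{Tr}\,\tau=2^{-n}\mathcal N_A(\Phi')$. It follows that
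$$\mathrm{Tr}(\Phi_{xy}'^\dagger\Phi_{xy})=\mathrm{Tr}(S_xS'_y),\qquad S_x=\tau^{1/2}\iota_xK_x,\quad S'_y=\sigma^{1/2}\iota'_yK_y'^\dagger.$$
In Hilbert–Schmidt norm, $\sum_x\|S_x\|_2^2\le\mathrm{Tr}\,\tau$ and $\sum_y\|S'_y\|_2^2\le\mathrm{Tr}\,\sigma$. Therefore $|\sum_{x,y}M(x,y)\mathrm{Tr}(S_xS'_y)|\le\|M\|\sqrt{\mathrm{Tr}\,\sigma\,\mathrm{Tr}\,\tau}$. ∎

The third lemma produces the matrix $G$.

**Lemma 9.** *Let $v\in\mathbb R^Z$ be a unit vector with positive entries, and let $(F_{jz})_{j,z\in Z}$ be orthogonal projectors summing to $I$. Suppose that, for some real numbers $\gamma_j$,*
$$\big|\mathrm{Re}\langle\Phi'|F_{jz}|\Phi\rangle-\gamma_jv_z^2\big|\le\eta\qquad\text{for all }j,z.$$
*Then for every vector $\Theta$ there are $g_j\in\mathbb R^Z$ with $0\le g_j(z)\le\|F_{jz}\Theta\|$ such that $G=\sum_j|g_j\rangle\langle g_j|$ satisfies*
$$\|\Theta-\Phi\|^2+\|\Theta-\Phi'\|^2\ge\|\Theta\|^2+\mathrm{Tr}\,G-2\langle v|G|v\rangle-O_v(\eta).$$

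**Proof.** Fix $j$. Let $\theta_z,m_z,d_z$ be the norms of $F_{jz}\Theta$, $F_{jz}(\Phi+\Phi')/2$ and $F_{jz}(\Phi-\Phi')/2$. The hypothesis reads $|m_z^2-d_z^2-\gamma_jv_z^2|\le\eta$.

Define $\lambda\ge0$ by $\lambda^2=\max\{0,\min_z(m_z^2-d_z^2)/v_z^2\}$, and put $c_z=\lambda v_z$. Then $c_z\le m_z$ and $d_z^2\ge m_z^2-c_z^2-O_v(\eta)$. Let $g_j(z)=\min(\theta_z,2c_z)$, so that $|\theta_z-2m_z|\ge|g_j(z)-2c_z|$.

By the parallelogram law, block $(j,z)$ contributes to the left-hand side at least
$$\begin{aligned}2(\theta_z-m_z)^2+2d_z^2&\ge\theta_z^2+(\theta_z-2m_z)^2-2c_z^2-O_v(\eta)\\&\ge\theta_z^2+g_j(z)^2-4c_zg_j(z)+2c_z^2-O_v(\eta).\end{aligned}$$
Sum over $z$, use $-4\lambda\langle v|g_j\rangle+2\lambda^2\ge-2\langle v|g_j\rangle^2$, and sum over $j$. ∎

### 4.4 Information Lower Bound

For $\beta\ge1$ and a real unit vector $v$, define the affine function
$$\mathcal L_{\beta,v}(G)=(1+\beta)\langle v|J-G|v\rangle-\beta\,\mathrm{Tr}(J-G).$$

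**Proposition 10.** *If $(r,b)$ is achievable at error $\varepsilon$, even just along an infinite set of lengths $n$, then for all such $\beta$ and $v$,*
$$\min_{G\in\mathcal G(\pi,\varepsilon)}\mathcal L_{\beta,v}(G)\le r+(\beta-1)b.$$

**Proof.** The set $\mathcal G(\pi,\varepsilon)$ is invariant under conjugation by diagonal sign matrices. So replacing each $v_z$ by $|v_z|$ can only increase the left-hand side, and by continuity we may assume that all $v_z>0$. We may also assume that Bob finishes by sending Alice a copy of the output, since this changes QIC and CRIC by $O(1)$.

*Choice of the weights.* Let $F_z$ be the projector on $R_XR_Y$ onto the inputs with value $z$. Put $F_{jz}=O_jF_z$ and
$$W=\sum_z\frac{v_z}{\sqrt{q_n(z)}}F_z.$$
Then $\|Wu\|=1$, $\kappa=O(1)$, and $s=1-\langle v|\sqrt{\pi_n}\rangle^2\to1-\langle v|J|v\rangle$. Let $\Phi_\ell,P_\ell$ be given by Lemmas 3 and 7, and let $\Phi'_\ell,P'_\ell$ be given by the same lemmas with the players exchanged.

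Choose $0\le\delta=o(n)$ such that $\|M_z\|\le2^{(n+\delta)/2}$ for all $z$, and let $m=\lfloor n-\delta-\sqrt n\rfloor$.

*One pair of scales.* Fix $1\le\ell<m$, and abbreviate $\Phi=\Phi_\ell$, $P=P_\ell$, $\Phi'=\Phi'_{m-\ell}$ and $P'=P'_{m-\ell}$. Set
$$d_\ell=\|\Psi-\Phi\|^2+\|\Psi-\Phi'\|^2,\qquad h_\ell=\|P\Psi\|^2+\|P'\Psi\|^2.$$
All error terms below are uniform in $\ell$.

We have $WF_zW=v_z^2I+(v_z^2/q_n(z))\widehat M_z$. Applying Lemma 8 to $O_jW^{-1}\Phi$ and $W^{-1}\Phi'$ gives
$$\langle\Phi'|F_{jz}|\Phi\rangle=v_z^2\,\langle W^{-1}\Phi'|O_j|W^{-1}\Phi\rangle+O(2^{-\sqrt n/2}).\tag{4.3}$$

The projectors $P$, $P'$ and $F_{jz}$ commute. Let $K=(I-P)(I-P')$ and $\Theta=K\Psi$. Since $\|P\Phi\|$ and $\|P'\Phi'\|$ are $o(1)$, and $\|\Phi\|,\|\Phi'\|\le2$,
$$\langle K\Phi'|F_{jz}|K\Phi\rangle=\langle(I-P')\Phi'|F_{jz}|(I-P)\Phi\rangle=\langle\Phi'|F_{jz}|\Phi\rangle+o(1).$$
By (4.3), Lemma 9 applies to $\Theta,K\Phi,K\Phi'$ with $\eta=o(1)$. Call the resulting matrix $G^{(\ell)}$. It belongs to $\mathcal G(\pi_n,\varepsilon)$, because
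$$g_j(z)^2\le\|F_{jz}\Psi\|^2=\Pr[f_n=z\text{ and the output is }j].$$

As $PK=0$, we have $\|\Psi-\Phi\|^2\ge\|P\Psi\|^2+\|\Theta-K\Phi\|^2-o(1)$, and similarly for $\Phi'$. Thus
$$d_\ell-h_\ell\ge\|\Theta\|^2+\mathrm{Tr}\,G^{(\ell)}-2\langle v|G^{(\ell)}|v\rangle-o(1).$$
Moreover, $h_\ell\ge1-\|\Theta\|^2$ and $\|\Theta\|^2\ge\mathrm{Tr}\,G^{(\ell)}$. Since $\beta\ge1$, it follows that
$$\begin{aligned}\tfrac{1+\beta}2d_\ell-\tfrac{\beta-1}2h_\ell&=h_\ell+\tfrac{1+\beta}2(d_\ell-h_\ell)\\&\ge1+\beta\,\mathrm{Tr}\,G^{(\ell)}-(1+\beta)\langle v|G^{(\ell)}|v\rangle-o(1).\end{aligned}\tag{4.4}$$

*Averaging over the scales.* Since $m=n-o(n)$, Lemmas 3 and 7 give
$$\sum_{\ell<m}d_\ell\le\mathrm{QIC}+2sn+o(n),\qquad\sum_{\ell<m}h_\ell\ge\mathrm{HIC}-o(n).$$
By (2.1), $\mathrm{HIC}=\mathrm{QIC}-2\,\mathrm{CRIC}$. The average of the left-hand side of (4.4) is therefore at most $r+(\beta-1)b+(1+\beta)s+o(1)$. Along a subsequence, the average of the $G^{(\ell)}$ converges to some $G\in\mathcal G(\pi,\varepsilon)$. Substituting the limit of $s$ gives $\mathcal L_{\beta,v}(G)\le r+(\beta-1)b$. ∎

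**Proof of Theorem 5.** Achievability follows from Proposition 6 and (2.1).

Conversely, let $(r,b)$ be achievable. For $G\in\mathcal G(\pi,\varepsilon)$, the matrix $J-G$ has nonnegative trace. It has at most one positive eigenvalue, since $J$ has rank one. Hence
$$\varphi_\beta(G):=\|J-G\|_1+(\beta-1)\mathrm{Tr}(J-G)_-=(1+\beta)\lambda_{\max}(J-G)-\beta\,\mathrm{Tr}(J-G).\tag{4.5}$$
Let $G^*$ minimize $\varphi_\beta$ over $\mathcal G(\pi,\varepsilon)$. We claim that $\varphi_\beta(G^*)\le r+(\beta-1)b$. This is clear if $G^*=J$. Otherwise, the top eigenvalue of $J-G^*$ is positive and simple; let $v$ be its unit eigenvector. The right-hand side of (4.5) is then differentiable at $G^*$, with linearization $\mathcal L_{\beta,v}$. So $G^*$ also minimizes $\mathcal L_{\beta,v}$, and the claim follows from Proposition 10.

By (T4),
$$\mathsf R(\pi,\varepsilon,b)=\min_G\sup_{\beta\ge1}\big(\varphi_\beta(G)-(\beta-1)b\big)=\sup_{\beta\ge1}\min_G\big(\varphi_\beta(G)-(\beta-1)b\big)\le r.$$
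For the last assertion, nearly optimal protocols have $\mathrm{CRIC}\le\mathrm{QIC}\le n+1$, and the converse holds along every subsequence. ∎

## 5 Inner Product, Random Functions, and Majority Values

We now evaluate (4.1). The first case covers Inner Product and, almost surely, uniformly random Boolean functions, both on uniform inputs.

**Corollary 11.** *Let $\pi=(\frac12,\frac12)$, $0\le\varepsilon\le\frac12$ and $b^*=\frac12-\sqrt{\varepsilon(1-\varepsilon)}$. Then*
$$\mathsf R(\pi,\varepsilon,b)=1-2\varepsilon-2\sqrt{2\varepsilon\min(b,b^*)}.$$
*In particular, in the setting of Theorem 5, $\mathrm{QIC}(f_n,\mu_n,\varepsilon)=\big(1-2\sqrt{\varepsilon(1-\varepsilon)}\big)n+o(n)$.*

**Proof.** By symmetry and convexity, we may assume that
$$G_0=\begin{pmatrix}(t-e)/2&c/4\\c/4&e/2\end{pmatrix}$$
and that $G_1$ is obtained from it by exchanging the two indices. Membership in $\mathcal G(\pi,\varepsilon)$ means $0\le e\le t\le1$, $e\le\varepsilon$ and $c^2\le4e(t-e)$. The eigenvalues of $J-G$ are $1-(t+c)/2\ge0$ and $-(t-c)/2\le0$. So we must minimize $1-c$ subject also to $t\le c+2b$.

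This last constraint gives $(c-2e)^2\le8eb$, hence $c\le2\varepsilon+2\sqrt{2\varepsilon b}$. The constraint $t\le1$ gives $c\le2\sqrt{\varepsilon(1-\varepsilon)}=2\varepsilon+2\sqrt{2\varepsilon b^*}$. The smaller of the two bounds is attained with $e=\varepsilon$ and $t=c+2\min(b,b^*)$. ∎

In the next two statements $Z$ is arbitrary, $0$ is a most likely value, and $w=1-\pi_0$.

**Corollary 12.** *If $w\ge\frac12$, then $\mathsf R(\pi,0,b)=1$ for all $b$. If $w<\frac12$, then*
$$\mathsf R(\pi,0,b)=t+\frac{w(1-w)}t,\qquad t=\min\big(w+b,\sqrt{w(1-w)}\big).$$

In the second case, the zero-error rate decreases from $1$ to $2\sqrt{w(1-w)}$ as the budget $b$ grows.

**Proof.** At zero error, every $G\in\mathcal G(\pi,0)$ is diagonal. Suppose that $v_z^2\le\beta/(1+\beta)$ for all $z$. Then (4.5) gives
$$\mathsf R(\pi,0,b)\ge(1+\beta)\langle v|\sqrt\pi\rangle^2-\beta-(\beta-1)b.$$
If $w\ge\frac12$, take $\beta=1$ and $v=\sqrt\pi$. The bound is $1$, and $G=0$ attains it.

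If $w<\frac12$, take $\beta=w(1-w)/t^2$ and the positive vector with $v_0^2=\beta/(1+\beta)$ and $v_z^2=\pi_z/(w(1+\beta))$ for $z\ne0$. The bound is
$$2\sqrt{\beta w(1-w)}-(\beta-1)(w+b)=t+w(1-w)/t.$$
To attain it, let $b'=t-w\le b$, $\gamma=b'(1+b')/t$ and $G=G_0=\gamma|0\rangle\langle0|$. The condition $\gamma\le1-w$ is equivalent to $t^2-wt+w^2\le w$, which holds since $w\le t$ and $t^2\le w$. On the span of $|0\rangle$ and $\sqrt\pi$, the matrix $J-G$ has trace $1-\gamma$ and determinant $-\gamma w$. Its eigenvalues there are thus $-b'$ and $w(1+b')/t$, whose absolute values sum to $t+w(1-w)/t$. ∎

**Corollary 13.** *Let $0<\varepsilon<w$. Then $\mathsf R(\pi,\varepsilon,0)=1-\varepsilon/w$, and $\mathsf R(\pi,\varepsilon,b)\le1-\varepsilon/w-\Omega_{\pi,\varepsilon}(\sqrt b)$ as $b\to0$.*

**Proof.** If $b=0$, then $G_j\preceq G\preceq J$, so $G_j=c_jJ$. The error is at least $w\sum_jc_j$, with equality when only $c_0$ is nonzero. This gives the first claim.

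For the second, let $c=\varepsilon/w$ and $G=G_0=|g\rangle\langle g|$, with $g=\sqrt c\,\sqrt\pi+\delta|0\rangle$. For small $\delta>0$, this matrix lies in $\mathcal G(\pi,\varepsilon)$, and
$$\|J-G\|_1=\sqrt{(1+\|g\|^2)^2-4\langle g|\sqrt\pi\rangle^2}=1-c-2\delta\sqrt{c\pi_0}+O(\delta^2).$$
The trace $1-\|g\|^2$ of $J-G$ has the same expansion, so $\mathrm{Tr}(J-G)_-=O(\delta^2)$. ∎

## 6 Arbitrary Functions: Forgetting Everything and Removing Errors

In this section, $f$ is any function from $n+n$ bits to $Z$, and $\mu$ is any input distribution.

### 6.1 Forgetting Everything but the Answer

Running a protocol and then undoing it doubles its QIC [LT17, Section 9]. The communication cost of such clean protocols is studied in Ref. [BCPZ16]. When the answer only has to be written into a blank register, phase kickback lets the players do the work in just part of a superposition.

**Theorem 14.** *Let $|Z|=k$, and let $\Pi$ compute $f$ with zero error. There is a zero-error protocol $\Pi'$ whose final state consists of the inputs, the answer and an input-independent state, and which satisfies*
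$$\mathrm{QIC}(\Pi',\mu)\le2(1-1/k)\,\mathrm{QIC}(\Pi,\mu)+2\log k.$$
*Consequently,*
$$\tfrac12\mathrm{QIC}(f,\mu,0)\le\mathrm{CIC}(f,\mu,0)\le(1-1/k)\,\mathrm{QIC}(f,\mu,0)+\tfrac32\log k.$$

**Proof.** Identify $Z$ with $\mathbb Z_k$, let $\omega=e^{2\pi i/k}$, and extend the isometries of $\Pi$ to unitaries. The players share $k^{-1/2}\sum_j|jj\rangle$. Controlled on $j$, they run $\Pi$ on their inputs if $j\ne0$, and on fixed dummy inputs if $j=0$. Bob applies the phase $\omega^{jz}$, where $z$ is the content of the output register, and they undo the run.

The work registers are restored, and the shared state becomes $k^{-1/2}\sum_j\omega^{jf(x,y)}|jj\rangle$. Alice sends her half, at cost at most $2\log k$, and Bob maps the state to $|f(x,y)\rangle|0\rangle$.

In each earlier QIC term, one copy of $j$ is conditioned on and the other is traced out. The term is therefore an average over $j$. The branch $j=0$ contributes nothing. In any other branch, the forward run costs $\mathrm{QIC}(\Pi,\mu)$. The backward run passes through the same states, up to a diagonal unitary on $R_XR_Y$. It has the same cost, because $I(C;R_XR_Y|A)=I(C;R_XR_Y|B)$.

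Finally, $\mathrm{CIC}=(\mathrm{QIC}+\mathrm{HIC})/2$ by (2.1). Every protocol has $\mathrm{HIC}\ge0$, and $\mathrm{HIC}(\Pi',\mu)\le\log k$. ∎

### 6.2 Continuity at Zero Error

**Theorem 15.** *For $0<\varepsilon\le\frac14$, any protocol computing $f$ with error at most $\varepsilon$ on $\mu$ can be extended to one that is correct on every input, at an additional QIC of $O\big(\sqrt\varepsilon\,(n+\log(|Z|/\varepsilon))\big)$. The implied constant is absolute. In particular, $\lim_{\varepsilon\to0}\mathrm{QIC}(f,\mu,\varepsilon)=\mathrm{QIC}(f,\mu,0)$.*

**Proof.** We adapt the AND protocol of Jain, Radhakrishnan and Sen described in [BGKMT15, Section 8]. Let $t$ be the least even integer with $t\ge\pi/(2\sqrt\varepsilon)$, and let $\theta=\pi/(2t)\le\sqrt\varepsilon$. Bob's operations are controlled on $y$ and on his tentative output $j$. He prepares a register $C$ in state $|\bot\rangle$, and the players repeat the following $t$ times.

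1. Bob rotates $C$ by $\theta$ in the plane spanned by $|\bot\rangle$ and $|y,j\rangle$, and sends it.
2. Alice negates every basis vector $|y',j'\rangle$ with $f(x,y')=j'$, and returns $C$.

If $j$ is wrong, the rotations add up and $C$ ends in $|y,j\rangle$. If $j$ is right, the angle runs through $\theta,-\theta,0,0$ in each pair of repetitions, and $C$ ends in $|\bot\rangle$.

Bob now sends $C$ once more. Alice replies with $f(x,y')$ if it holds $(y',j')$, and with a blank otherwise. Bob outputs her value if there is one, and $j$ otherwise. This is correct on every input.

Under $\mu$, each of the $2t+2$ new messages is non-blank with probability at most $\varepsilon+\theta^2\le2\varepsilon$. Its entropy is thus at most $h(2\varepsilon)+2\varepsilon(n+\log|Z|)$, where $h$ is the binary entropy. Its QIC term is at most twice that, and $t=O(1/\sqrt\varepsilon)$. ∎

If both players must output the value, the same correction is run a second time with the roles exchanged, so continuity also holds under that convention. By Corollary 11, the gap between error $0$ and error $\varepsilon$ for Inner Product is $2\sqrt{\varepsilon(1-\varepsilon)}\,n+o(n)$. The coefficient of $n$ in Theorem 15 is therefore optimal up to a constant factor.
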